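# Near-Optimal Batch Complexity of Online Learning to Rank in the General Click Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learning to rank is a sequential problem in which a learner displays $K$ of $L$ items in each of $T$ rounds and tries to collect as many clicks as possible. The general click model of Lattimore et al. (2018) lets it do so without a parametric description of the users. We determine, up to logarithmic factors, how often such a learner has to be updated. For multi-armed bandits, $O(\log\log T)$ batches suffice. In the general click model, we show that the minimax regret with $M\le K/(42\log_2T)$ batches is $\tilde\Theta(\sqrt{KLT}+KT/M)$, which is linear in $T$. We also give an algorithm with regret $\tilde O(\sqrt{KLT})$ that uses $O(K\log L+\log T)$ batches. Hence $\tilde\Theta(\min(K,\sqrt{KT/L}))$ batches are necessary and sufficient for the minimax rate. Finally, $O(\log\log T)$ batches suffice for factored click models, so the larger requirement is the price of dropping the factorization.

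## 1 Introduction

We study online learning to rank when the ranker can be updated only a few times. In each round, the learner shows an ordered list of $K$ items out of $L$, and a user clicks on some of them. The regret is the expected number of clicks lost relative to the best list.

How clicks depend on the list is described by a click model, such as the cascade or the position-based model. Since the right model is rarely known, Zoghi et al. (2017) treated a whole class of *factored* models, in which a click probability is the product of an attractiveness and an examination probability. Lattimore et al. (2018) replaced the factorization by a few monotonicity conditions. We call their setting the *general click model*. Their algorithm, TopRank, has regret $\tilde O(\sqrt{K^3LT})$. They also proved a lower bound of $\Omega(\sqrt{KLT})$ and left open which instances are hardest. Later work gave regret $\tilde O(K\sqrt{LT})$ in a factored model (Li, Lattimore, and Szepesvári 2019) and sharper gap-dependent bounds (Gauthier, Gaudel, and Fromont 2022).

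TopRank inspects the clicks after every user, whereas deployed systems usually process feedback in batches (Chapelle and Li 2011). For multi-armed bandits and for linear bandits with stochastic contexts, $O(\log\log T)$ batches retain the minimax rate up to logarithmic factors (Perchet et al. 2016; Gao et al. 2019; Ruan, Yang, and Zhou 2021). To our knowledge, the corresponding number for the general click model was not known.

| | Batches | Upper bound | Lower bound |
|---|---|---|---|
| Lattimore et al. (2018) | $T$ | $\tilde O(\sqrt{K^3LT})$ | $\Omega(\sqrt{KLT})$ |
| This work | $M\le K/(42\log_2T)$ | $\tilde O(\sqrt{KLT}+KT/M)$ | $\Omega(\sqrt{KLT}+KT/M)$ |
| This work | $O(K\log L+\log T)$ | $\tilde O(\sqrt{KLT})$ | as in the first row |
| This work, factored models | $O(\log\log T)$ | $\tilde O(\sqrt{KLT})$ | as in the first row |

*Table 1: Regret bounds. The notation $\tilde O(\cdot)$ hides powers of $\log(LT)$.*

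We make three contributions, summarized in Table 1. First, we propose an algorithm whose regret is near-optimal both for few and for many batches. Second, we show that factored models need far fewer batches. Third, we prove matching lower bounds, which hold even if batch lengths are chosen adaptively and clicks are independent.

The difficulty is that a flaw in a list may stay invisible until the positions above it have been repaired. Data from one distribution over lists may then say little about the next distribution. Our algorithm assigns each list a weight that can only decrease, and plays the list a number of times proportional to this weight. The constant of proportionality doubles in each batch. The previous batch therefore always covers the current one, and the number of batches is logarithmic in the number of lists. The main work is to design decreasing weights under which all regret produces evidence about the order of the items.

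## 2 Problem Setting

Let $L\ge2$ and $K\le L$. A *list* is a permutation $a$ of $[L]=\{1,\dots,L\}$, where $a(k)$ is the item at position $k$. Only the first $K$ positions are displayed. We write $\sigma_{ij}a$ for the list obtained by exchanging items $i$ and $j$.

In round $t$, the learner plays a list $A_t$ and the user generates clicks $C_t\in\{0,1\}^K$. Given $A_t$, the clicks are independent of the past and of the learner's randomness, and $\mathbb E[C_t(k)\mid A_t=a]=v(a,k)$ for an unknown function $v$. Clicks within a round may be dependent.

There is an unknown attractiveness $\alpha:[L]\to(0,1]$. Let $a^*$ be a list sorted by decreasing attractiveness, and let $v_k^*=v(a^*,k)$. The assumptions are those of Lattimore et al. (2018).

**Assumption 1.** The list $a^*$ maximizes $\sum_{k\le K}v(a,k)$.

**Assumption 2.** If $a(k)=i$ and $\alpha(i)\ge\alpha(j)$, then $v(a,k)\ge\frac{\alpha(i)}{\alpha(j)}v(\sigma_{ij}a,k)$.

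**Assumption 3.** If $\alpha(a(k))=\alpha(a^*(k))$, then $v(a,k)\ge v_k^*$.

For the upper bounds, we number the items so that $a^*$ is the identity. The learner does not know this numbering. Assumptions 2 and 3 give

$$v(a,k)\ge v(\sigma_{ij}a,k)\quad\text{if }a(k)=i<j,\tag{1}$$

$$v(a,k)\ge v_k^*\quad\text{if }a(k)\le k.\tag{2}$$

The regret is $R(T)=\mathbb E\sum_{t\le T}\sum_{k\le K}(v_k^*-v(A_t,k))$.

An *$M$-batch algorithm* divides the rounds into at most $M$ consecutive batches. It chooses the length and all lists of a batch before seeing any click of that batch. We denote the minimax regret of $M$-batch algorithms by $R_M^*$. Throughout,

$$\ell=\lceil\log_2(LT)\rceil,\qquad r=121\ell^3,\qquad\iota=(r+7)\ell.$$

## 3 Proposed Algorithm

Like TopRank, our algorithm records pairwise conclusions in a directed graph $G$ on the items. We start from the complete graph and delete the arc $i\to j$ once $i$ is found to be more attractive than $j$. The graph is *sound* if it contains $i\to j$ whenever $i>j$.

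### 3.1 Tests

Suppose that $A_t$ is drawn from a distribution $P_t$ determined by the past. Let $p=(u_0,\dots,u_h)$ be a sequence of distinct items. The list $\sigma_pa$ is obtained from $a$ by replacing $u_h$ with $u_0$, and $u_q$ with $u_{q+1}$ for every $q<h$. For $h=0$, the map $\sigma_p$ is the identity.

For $h\ge1$, put $p'=(u_1,\dots,u_h)$. Then $\sigma_pa=\sigma_{u_0u_1}\sigma_{p'}a$. Define

$$g_t^p(a)=\min\{P_t(a),P_t(\sigma_pa),P_t(\sigma_{p'}a)\},$$

$$X_t(p,k)=\frac{C_t(k)}{P_t(A_t)}\Big(\mathbb 1\{A_t(k)=u_0\}\,g_t^p(\sigma_p^{-1}A_t)-\mathbb 1\{A_t(k)=u_1\}\,g_t^p(\sigma_{p'}^{-1}A_t)\Big).$$

The conditional mean of $X_t(p,k)$ is

$$\mu_t(p,k)=\sum_{a:\,a(k)=u_h}g_t^p(a)\big(v(\sigma_pa,k)-v(\sigma_{p'}a,k)\big).\tag{3}$$

By (1), every term is nonnegative if $u_0<u_1$ and nonpositive if $u_0>u_1$.

A *test* is a triple $(p,I,J)$, where $1\le h\le r$, $I\subseteq[K]$ is an interval of positions, and $J$ is an interval of rounds. Let $V=\sum_{t\in J}\sum_{k\in I}P_t(a(k)=u_h)$. The test *fires* if

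$$\sum_{t\in J}\sum_{k\in I}X_t(p,k)>3\sqrt{\iota V}+\iota.$$

**Lemma 1.** With probability at least $1-1/(LT)$, no test with $u_0>u_1$ fires, and every test that does not fire satisfies $\sum_{t\in J}\sum_{k\in I}\mu_t(p,k)\le8\sqrt{\iota V}$.

### 3.2 Weights

Let $B_G(k)$ be the set of items with fewer than $k$ deleted incoming arcs. Let $D_G(k,j)\in\{0,1,\dots,\infty\}$ be the length of a shortest path from $B_G(k)$ to $j$. Define

$$W_G(a)=2^{-\sum_{k\le K}D_G(k,a(k))},\qquad Z_G=\sum_aW_G(a),\qquad P_G=W_G/Z_G.$$

This resembles the ranking models of Mallows (1957), with displacement measured in $G$. Deleting arcs can only decrease each $W_G(a)$. A subscript $b$ will refer to the graph $G_b$ of batch $b$.

> **Algorithm 1.** Input: a growth factor $\gamma>1$ and an integer $\tau\ge1$.
>
> Let $G_1$ be complete. For $b=1,2,\dots$, until $T$ rounds have been played:
>
> 1. If $Z_b<(L-K)!$, play any fixed list in all remaining rounds.
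> 2. Set $N_b=\gamma^{b-1}Z_b/L!$ and $n_b=\max(\tau,\lceil N_b\rceil)$.
> 3. Play $n_b$ lists drawn independently from $P_b$, stopping at round $T$.
> 4. Obtain $G_{b+1}$ from $G_b$ by deleting $u_0\to u_1$ for every test on past rounds that fires.

## 4 Regret Analysis

### 4.1 General Click Models

Let $d_G(k,j)$ be the length of a shortest path from $[k]$ to $j$. If $G$ is sound, then $[k]\subseteq B_G(k)$, and every other item of $B_G(k)$ receives an arc from $[k]$. Hence

$$d_G(k,j)-1\le D_G(k,j)\le d_G(k,j).\tag{4}$$

In particular, every list that starts with $1,\dots,K$ has weight 1, so step 1 is never triggered by a sound graph.

The next lemma contains the properties of the weights that we need.

**Lemma 2.** Let $G$ be sound, let $k\le K$, and let $j>k$.

(a) Let $(u_0,\dots,u_h)$ be a shortest path from $[k]$ to $j$, and put $p_q=(u_q,\dots,u_h)$. If $a(k)=j$, then $W_G(\sigma_{p_q}a)\ge W_G(a)/2$ for all $q$.

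(b) If $a(k)=j$ and $k\le i<j$, then $W_G(\sigma_{ij}a)\ge W_G(a)/16$. Consequently, $P_G(a(k)=j)\le16/(j-k)$.

(c) $P_G\big(d_G(k,a(k))>r\big)\le2/(LT)$.

**Theorem 1.** Algorithm 1 uses at most $\min\big(\lceil T/\tau\rceil,\ 1+\lceil\log_\gamma(TL^K)\rceil\big)$ batches, and

$$R(T)=O\big(\gamma\,\ell^{10}\sqrt{KLT}+\ell^4K\tau\big).$$

*Proof sketch.* Suppose that an item $j>k$ occupies position $k$. By Lemma 2(c), a short path leads from $[k]$ to $j$. Exchanging items along this path removes the regret at $k$, and Lemma 2(a) shows that the intermediate lists are played often enough. The regret is therefore bounded by the means of the tests on the path. Because the weights decrease, the tests of the previous batch can be used whenever $N_b>\tau$.

When $N_b\le\tau$, we use the tests of the current batch. This fails only for pairs $(k,j)$ whose distance then increases, and we count these pairs and charge them the maximal loss. Takemura et al. (2021) use such a counting argument to make the cost of periodic updates additive in linear semi-bandits. The full proof is in Appendix A.3. ∎

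The choice $\gamma=2$, $\tau=1$ gives regret $\tilde O(\sqrt{KLT})$ with at most $2+\log_2(TL^K)$ batches. The choice $\gamma=2$, $\tau=\lceil T/M\rceil$ gives regret $\tilde O(\sqrt{KLT}+KT/M)$ with at most $M$ batches.

### 4.2 Factored Click Models

Write $v(a,k)=\alpha(a(k))\chi(a,k)$ and $\chi_k=\chi(a^*,k)$. We call an instance *factored* if, in addition to Assumptions 1–3,

$$\chi(a,k)\ge\chi_k\ \text{ for all }a,k,\qquad\chi_1\ge\dots\ge\chi_K.$$

This covers the model of Zoghi et al. (2017), and thus the cascade model and the position-based model with decreasing examination probabilities; see the appendix of Lattimore et al. (2018).

**Theorem 2.** Let $T\ge4$. There is a polynomial-time algorithm with $\lceil\log_2\log_2T\rceil$ batches whose regret is $\tilde O(\sqrt{KLT})$ on every factored instance.

*Proof sketch.* In a factored instance, a difference in attractiveness is visible in every list. We group the items into blocks by their distance in $G$ and shuffle within the blocks. The blocks become narrower from batch to batch, so that every comparison needed in one batch was made in the previous one. See Appendix A.4. ∎

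Order $\log\log T$ batches are necessary already for $K=1$ (Gao et al. 2019).

## 5 Lower Bounds

In our hard instances, the user penalizes only the first few misplaced items, so each batch uncovers only a few more positions. Arguments in which one round of adaptivity reveals one layer are standard in parallel optimization and batched reinforcement learning (Balkanski and Singer 2018; Zhang et al. 2022).

**Theorem 3.** Let $M\le K/42$ and $w=\lfloor K/(42M)\rfloor$. Then

$$R_M^*\ge\frac1{10}\min\Big(wT,\ \Big(\frac L{21w}\Big)^{3w/2}\sqrt{wT}\Big).$$

*Proof.* **The instances.** Draw a uniform permutation $\pi$, and give item $\pi(i)$ rank $i$. Position $k\le K$ is a *mistake* of $a$ if the rank of $a(k)$ exceeds $k$. Let $f(a,k)=1$ if $k$ is a mistake preceded by fewer than $w$ mistakes, and let $f(a,k)=0$ otherwise. Take $\alpha$ strictly decreasing in the rank and $\Delta\le1/4$. Let the clicks be independent with

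$$v(a,k)=\alpha(a(k))\big(\tfrac12-\Delta f(a,k)\big).$$

Assumption 1 holds because $\pi$ has no mistakes and displays the most attractive items. Assumption 3 holds because an item of rank $k$ at position $k$ is not a mistake.

For Assumption 2, let $a(k)=i$ and let $j$ be less attractive than $i$. It suffices to show that $f(a,k)=1$ implies $f(\sigma_{ij}a,k)=1$. If $f(a,k)=1$, then both items have rank above $k$. Exchanging them does not change the set of mistakes among the first $k$ positions, which proves the implication.

The regret is continuous in $\alpha$. We therefore compute with $\alpha\equiv1$ and perturb at the end.

**An auxiliary process.** Fix an $M$-batch algorithm. Let $\mathbb P$ be the joint law of $\pi$, the learner's randomness, and the clicks. Define $\mathbb Q$ in the same way, except that the clicks of batch $b$ are generated with $f(a,k)\mathbb 1\{k\le4wb\}$ in place of $f(a,k)$. This function depends only on $\pi(1),\dots,\pi(4wb)$. Put $n=4w(b-1)$, and note that $n\le L/2$. Under $\mathbb Q$, given $\pi(1),\dots,\pi(n)$ and the learner's choices up to and including batch $b$, the rest of $\pi$ is still uniform.

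Call a list in batch $b$ *lucky* if it has fewer than $w$ mistakes among its first $n+4w$ positions. At least $4w$ of these positions hold items outside $\{\pi(1),\dots,\pi(n)\}$. Fix $4w$ such items. If the list is lucky, then at least $3w$ of them have rank at most $n+4w$. Under $\mathbb Q$, each round is thus lucky with probability at most

$$2^{4w}\Big(\frac{4w}{L-n}\Big)^{3w}\le\Big(\frac{21w}L\Big)^{3w}=:\varepsilon\le\frac18.$$

**Change of measure.** In a round that is not lucky, the two click distributions agree and $\sum_kf(A_t,k)=w$. In a lucky round, they differ in at most $w$ coordinates, each with divergence $-\frac12\ln(1-4\Delta^2)\le3\Delta^2$. The chain rule gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\le3\Delta^2w\varepsilon T$.

Set $\Delta=\min(1/4,(24w\varepsilon T)^{-1/2})$. By Pinsker's inequality, the total variation distance is at most $1/4$. The variable $Y=\frac1{wT}\sum_{t,k}f(A_t,k)$ lies in $[0,1]$, and $\mathbb E_{\mathbb Q}Y\ge7/8$. Hence $\mathbb E_{\mathbb P}Y\ge5/8$, and the regret averaged over $\pi$ is at least $\frac58\Delta wT$. For $\alpha$ strictly decreasing and close enough to 1, it is at least $\frac12\Delta wT$. ∎

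We combine this with Theorem 2 of Lattimore et al. (2018). It states that if $L/K\ge8$ is an integer and $T\ge\max(K,L/K)$, then every algorithm, batched or not, has regret at least $\sqrt{KLT}/(16\sqrt2)$ on some instance.

**Theorem 4.** Suppose that $L/K\ge8$ is an integer and $T\ge\max(K,L/K)$.

(i) If $M\le K/(42\log_2T)$, then $R_M^*=\tilde\Theta(\sqrt{KLT}+KT/M)$.

(ii) If $M\ge2+\log_2(TL^K)$, then $R_M^*=\tilde\Theta(\sqrt{KLT})$.

(iii) Let $\Phi(c)=\sqrt{KLT}+\min(KT/M,\ L^{cK/M}\sqrt T)$. If $M\le K$, $T\le\min(L^K,2^{\sqrt L})$, and $L$ exceeds an absolute constant, then $R_M^*$ is $\Omega(\Phi(1/168))$ and $\tilde O(\Phi(5))$.

*Proof.* The upper bounds in (i) and (ii) were noted after Theorem 1. For (iii), the case $M=1$ follows from $R(T)\le KT$. If $M\ge2$, we may also use $\gamma=L^{4K/M}$ and $\tau=1$. Then $\gamma^{M-1}\ge TL^K$, so at most $M$ batches are used, and $\gamma\sqrt{KL}\le L^{5K/M}$.

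For the lower bounds, the cited theorem supplies the term $\sqrt{KLT}$. If $M>K/42$, this term dominates $\Phi(1/168)$. Otherwise, Theorem 3 applies with $w\ge K/(84M)$ and $L/(21w)\ge2$.

If $w\ge\frac12\log_2T$, which is the case in (i), then $2^{3w}\ge wT$ and the minimum in Theorem 3 equals $wT$. In the remaining case of (iii), we have $w<\sqrt L/2$. Then $L/(21w)\ge L^{1/3}$, and the second term of the minimum is at least $L^{w/2}\sqrt T$. ∎

By (i), (ii), and Theorem 1, the number of batches needed for regret $\tilde O(\sqrt{KLT})$ is $\tilde\Theta(\min(K,\sqrt{KT/L}))$. Part (iii) describes the transition: the regret leaves the linear regime when $M$ is of order $K\log L/\log T$.

## 6 Conclusion

We have determined the batch complexity of the general click model up to logarithmic factors. For long horizons it grows linearly with the number of positions, whereas factored models need only $O(\log\log T)$ batches.

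Two questions remain. We have not optimized the logarithmic factors or determined the constant in the exponent of Theorem 4(iii). Also, Algorithm 1 runs quasi-polynomially many tests and computes a permanent. We do not know whether a polynomial-time algorithm can match its guarantees.

## A Proofs

### A.1 Proof of Lemma 1

We use the standard exponential supermartingale. Fix a test, and let $X_t=\sum_{k\in I}X_t(p,k)$. This sum has at most one positive and one negative term, each of magnitude at most 1. Hence $|X_t|\le1$ and

$$\mathbb E_{t-1}X_t^2\le\mathbb E_{t-1}|X_t|\le2\sum_{k\in I}P_t(a(k)=u_h).$$

Write $S=\sum_{t\in J}X_t$ and $\bar S=\sum_{t\in J}\sum_{k\in I}\mu_t(p,k)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbb E\exp(\eta(S-\bar S)-2\eta^2V)\le1$ for $|\eta|\le1$.

Apply Markov's inequality to all of the at most $L^{r+4}T^2$ tests and all $\eta=\pm1/s$ with $s\in[T]$. Except with probability $2L^{r+4}T^3e^{-\iota}\le1/(LT)$, we obtain $|S-\bar S|\le2V/s+\iota s$ for all tests and all $s$. As $V\le T$, we may take $s=\max(1,\lceil\sqrt{2V/\iota}\rceil)$, which gives

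$$|S-\bar S|\le3\sqrt{\iota V}+\iota.$$

If $u_0>u_1$, then $\bar S\le0$ and the test does not fire. If a test does not fire, then $\bar S\le6\sqrt{\iota V}+2\iota$. By (3), also $\bar S\le V$. The smaller of these bounds is at most $8\sqrt{\iota V}$. ∎

### A.2 Proof of Lemma 2

We drop the subscript $G$ and consider only lists of positive weight. Call $D(k',a(k'))$ the *cost* of position $k'\le K$. Later positions cost nothing. If $i\to i'$ is an arc, replacing $i$ by $i'$ raises the cost of any position by at most 1.

**Part (a).** By (4), the cost of position $k$ changes from at least $h-1$ to at most $q$. Each of the other $h-q$ changed positions gains at most 1. The total increase is at most 1.

**Part (b).** Let $(u_0,\dots,u_h)$ be a shortest path from $[k]$ to $j$, and let $q\ge1$ be the first index with $u_q>i$. Soundness gives the arc $u_q\to i$, so $d(k,i)\le q+1$. It also gives $i\to u_{q-1}$ unless $i=u_{q-1}$, so some path from $i$ to $j$ has length at most $h-q+2$. The exchange raises the total cost by at most

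$$(q+1)-(h-1)+(h-q+2)=4.$$

Thus $P(a(k)=j)\le16P(a(k)=i)$. Summing over $k\le i<j$ proves the second claim.

**Part (c).** For $s\ge0$, let $c_s=\max\{i:d(k,i)\le5\ell s\}$, so that $k=c_0\le c_1\le\cdots$. By soundness, every $i\le c_s$ satisfies $d(k,i)\le5\ell s+1$. Define

$$E_s=\{a:a(k)>c_s\},$$

$$F_s=\{a\in E_{s+1}:\text{some item }i\le c_s\text{ is at a position }k'>c_{s+1}\}.$$

*Step 1: $P(F_s)\le1/(2LT)$.* Let $a\in F_s$, take $i$ and $k'$ as in the definition, and put $j=a(k)$. A shortest path from $[k]$ to $j$ contains an item at distance exactly $5\ell(s+1)$ from $[k]$. This item is at most $c_{s+1}<k'$, so $d(k',j)\le d(k,j)-5\ell(s+1)$. Exchanging $i$ and $j$ therefore changes the total cost by at most

$$(5\ell s+1)-(d(k,j)-1)+d(k,j)-5\ell(s+1)=2-5\ell.$$

Each resulting list arises from at most $L$ lists $a$, one for each $k'$. Hence $P(F_s)\le4L\,2^{-5\ell}\le1/(2LT)$.

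*Step 2: for $s<t$,*

$$(c_t-c_s)\,P(E_{t+1}\setminus F_t)\le16\,(c_{t+1}-c_t)\,P(E_s).\tag{5}$$

Map each pair $(a,i)$ with $a\in E_{t+1}\setminus F_t$ and $c_s<i\le c_t$ to $a'=\sigma_{ij}a$, where $j=a(k)$. Then $a'\in E_s$, and $W(a')\ge W(a)/16$ by (b).

Since $a\notin F_t$, no position after $c_{t+1}$ holds an item from $[c_t]$. In particular, $a$ and $a'$ agree on these positions, and at most $c_{t+1}-c_t$ of them hold items from $[c_{t+1}]$. It follows that at most $c_{t+1}-c_t$ items larger than $c_{t+1}$ lie in the first $c_{t+1}$ positions of $a'$. The item $j$ is one of them, and $(a',j)$ determines $(a,i)$. Each $a'$ thus has at most $c_{t+1}-c_t$ preimages, which proves (5).

*Step 3: for every $s$,*

$$P(E_{s+24\ell})\le\tfrac12P(E_s)+\tfrac1{2LT}.\tag{6}$$

We may assume that the left side is positive. Then some item has distance exactly $5\ell(s+1)$ from $[k]$, so $c_{s+1}>c_s$. Some $t\in\{s+1,\dots,s+23\ell\}$ satisfies $c_{t+1}-c_t\le(c_t-c_s)/32$. Otherwise we would have $c_{s+23\ell+1}-c_s>(33/32)^{23\ell}>2^\ell\ge L$. For this $t$, Step 1 and (5) give (6), because $E_{s+24\ell}\subseteq E_{t+1}$.

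Iterating (6) $\ell$ times gives $P(E_{24\ell^2})\le2/(LT)$. Outside this event, $d(k,a(k))\le120\ell^3+1\le r$. ∎

### A.3 Proof of Theorem 1

Every batch except the last has at least $\tau$ rounds. Unless step 1 ends the run, $N_b\ge\gamma^{b-1}L^{-K}$, so a batch with $\gamma^{b-1}\ge TL^K$ is the last. This bounds the number of batches.

For $k\le K$ and $j>k$, let

$$e_b(k,j)=\sum_{a:\,a(k)=j}P_b(a)\,\big(v_k^*-v(a,k)\big)_+.$$

By (2), the conditional expected regret of a round in batch $b$ is at most $\sum_{k,j}e_b(k,j)$. We bound the sum of these quantities over all rounds on the event of Lemma 1, where all graphs are sound. The complement contributes at most 1 to $R(T)$. By Lemma 2(c), the terms with $d_b(k,j)>r$ contribute at most 2. From now on, we consider only triples $(b,k,j)$ with $d_b(k,j)\le r$.

**Assigning the triples.** Call batch $b$ *long* if $N_b>\tau$, and *short* otherwise. The first batch is short, since $N_1=1$.

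- If $b$ is long, assign $(b,k,j)$ to batch $\beta=b-1$.
- If $b$ is short, is not the last batch, and $d_{b+1}(k,j)=d_b(k,j)$, assign it to $\beta=b$.

For each $(k,j)$, the distance can increase from a value at most $r$ no more than $r$ times. By Lemma 2(b), the unassigned triples therefore contribute at most

$$K\tau+r\tau\sum_{k\le K}\sum_{j>k}\frac{16}{j-k}=O(\ell^4K\tau),\tag{7}$$

where the first term covers a short last batch.

Write $g_\beta^p$ and $\mu_\beta$ for the common values of $g_t^p$ and $\mu_t$ in batch $\beta$.

**Claim 1.** Suppose that $(b,k,j)$ is assigned to $\beta$. Let $(u_0,\dots,u_h)$ be any shortest path from $[k]$ to $j$ in $G_{\beta+1}$, and put $p_q=(u_q,\dots,u_h)$. Then

$$n_be_b(k,j)\le4\gamma\,n_\beta\sum_{q:\,u_q<u_{q+1}}\mu_\beta(p_q,k).$$

*Proof.* Let $a(k)=j$. The list $\sigma_{p_0}a$ has $u_0\le k$ at position $k$, and $\sigma_{p_h}a=a$. We use (2), telescope, and drop the terms that are nonpositive by (1). This gives

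$$\big(v_k^*-v(a,k)\big)_+\le\sum_{q:\,u_q<u_{q+1}}\big(v(\sigma_{p_q}a,k)-v(\sigma_{p_{q+1}}a,k)\big).$$

In both cases of the assignment, the path is also a shortest path in $G_b$. Lemma 2(a) and $W_\beta\ge W_b$ give $g_\beta^{p_q}(a)\ge W_b(a)/(2Z_\beta)$.

If $\beta=b$, it follows that $n_bP_b(a)\le2n_\beta g_\beta^{p_q}(a)$. If $\beta=b-1$, then $n_b\le2N_b$, and

$$n_bP_b(a)\le\frac{2N_bW_b(a)}{Z_b}=\frac{2\gamma N_\beta W_b(a)}{Z_\beta}\le4\gamma\,n_\beta\,g_\beta^{p_q}(a).$$

Summing over $a$ and using (3) proves the claim. ∎

**Grouping the triples that share a path.** Fix an item $j$, a length $h\in[r]$, and a power of two $m<L$. Let

$$\mathcal K_{j,m}=\{k\in[K]:m\le j-k<2m\},$$

$$\Omega=\{(k,\beta):k\in\mathcal K_{j,m},\ \beta\text{ is not the last batch},\ d_{\beta+1}(k,j)\le h\}.$$

The distance $d_{\beta+1}(k,j)$ is nonincreasing in $k$ and nondecreasing in $\beta$. Hence $\Omega$ is a staircase $\{(k,\beta):\beta\le\beta(k)\}$ for a nondecreasing function $\beta(\cdot)$.

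Take a median position $k_0$ and remove the rectangle $\{k\ge k_0\}\times\{\beta\le\beta(k_0)\}$. Two staircases remain. One has $k<k_0$ and $\beta\le\beta(k_0)$, and the other has $k>k_0$ and $\beta>\beta(k_0)$. Recursing partitions $\Omega$ into rectangles, with recursion depth at most $2\ell$. Rectangles of the same depth have disjoint sets of positions and disjoint sets of batches.

Consider a nonempty rectangle with positions $I$ and last batch $\bar\beta$. Let $J$ be the interval of rounds in its batches. Choose a shortest path from $[\min I]$ to $j$ in $G_{\bar\beta+1}$. Its length is at most $h$. It is thus a shortest path from $[k]$ to $j$ in $G_{\beta+1}$ for every $(k,\beta)$ in the rectangle with $d_{\beta+1}(k,j)=h$.

All arcs of this path survive batch $\bar\beta$, so none of the tests $(p_q,I,J)$ fires. By Lemma 2(b), these tests have $V\le16|I||J|/m$. Each $(\beta,k,j)$ receives at most two triples, and the means in Claim 1 are nonnegative on the whole rectangle. By Claim 1 and Lemma 1, the triples of distance $h$ assigned to the rectangle contribute at most

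$$2\cdot4\gamma\cdot r\cdot8\sqrt{16\,\iota\,|I||J|/m}=256\,\gamma r\sqrt{\iota\,|I||J|/m}.$$

**Summing.** By the Cauchy–Schwarz inequality, the rectangles of one depth satisfy $\sum\sqrt{|I||J|}\le\sqrt{|\mathcal K_{j,m}|\,T}$. Since $\sum_j|\mathcal K_{j,m}|\le Km$, a second application gives $\sum_j\sqrt{|\mathcal K_{j,m}|/m}\le\sqrt{KL}$.

There are at most $2\ell$ depths, $r$ values of $h$, and $\ell$ values of $m$. The assigned triples therefore contribute at most

$$512\,\gamma r^2\ell^2\sqrt{\iota KLT}=O(\gamma\ell^{10}\sqrt{KLT}).$$

Together with (7), this proves the theorem. ∎

### A.4 Proof of Theorem 2

**The algorithm.** Let $M=\lceil\log_2\log_2T\rceil$. We use the usual doubly logarithmic schedule $n_b=2\lceil T^{1-2^{-b}}\rceil$, which satisfies $n_M\ge T$. Put $x_b=8^{M-b+1}$. The graph is updated as in Algorithm 1, using only the tests with $h=1$. We work on the event of Lemma 1. If the construction below fails outside this event, the learner plays any list.

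The strong components of a sound graph are intervals of $[L]$. The learner can order them, because arcs between components lead only from the worse to the better one. In each component, choose a root that receives an arc from every other item of the component. The best item of the component is such a root. Let $\mathrm{lev}(i)$ be the distance from the root to $i$. Sort the items by component and then by level, and let $\lambda(k)$ be the level at position $k$ of this list.

For a shift $s$, a *block* is the set of items of one component with a common value of $\lfloor(\mathrm{lev}(i)+s)/x_b\rfloor$. In each round, the learner shuffles every block uniformly within its positions. It uses $s=0$ in the first half of batch $b$ and $s=x_b/2$ in the second half.

**Properties of the levels.** Within a component, an arc raises the level by at most 1. Hence $\mathrm{lev}(i)\le\mathrm{lev}(j)+1$ for $i<j$, which implies $|\lambda(k)-\mathrm{lev}(k)|\le1$. For $k<j$ in one component, we also have

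$$d(k,j)\le\mathrm{lev}(j)-\mathrm{lev}(k)+2.$$

Indeed, if $\mathrm{lev}(k)\ge2$, the item of level $\mathrm{lev}(k)-2$ on a shortest path from the root to $j$ has no arc to $k$, so it lies in $[k]$. If $\mathrm{lev}(k)\le1$, we go from $k$ to $j$ through the root.

**The regret at one position.** Suppose that batch $b\ge2$ places an item $j>k$ at position $k\le K$. Then $\mathrm{lev}(j)\le\mathrm{lev}(k)+x_b$. A shortest path $(u_0,\dots,u_h)$ from $[k]$ to $j$ in $G_b$ thus has $h\le x_b+2$, and $u_1,\dots,u_h>k$.

The path also lies in $G_{b-1}$. By soundness, $k\to u_0$ is an arc unless $u_0=k$, and $u_q\to k$ is an arc for $q\ge1$. So the path lies in the component of $k$ in $G_{b-1}$, and its levels there are between $\mathrm{lev}(k)-2$ and $\mathrm{lev}(k)+x_b+3$. They are therefore within $x_b+4$ of $\lambda(k)$. Since $2x_b+9\le x_{b-1}/2$, one of the two shifts in batch $b-1$ has a block $B$ that contains the whole path and covers position $k$.

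Let $J$ be the corresponding half of batch $b-1$, and let $I$ be the positions of $B$ up to $k$. For $u_q<u_{q+1}$, the test $((u_q,u_{q+1}),I,J)$ does not fire. It has $g_t^p=P_t$ and $V=n_{b-1}|I|/(2|B|)$. If $k'\in I$ and $a(k')=u_{q+1}$, then Assumption 2 and the factorization give

$$v(\sigma_{u_qu_{q+1}}a,k')-v(a,k')\ge\chi_k\big(\alpha(u_q)-\alpha(u_{q+1})\big).$$

Lemma 1 now yields $\chi_k(\alpha(u_q)-\alpha(u_{q+1}))\le8\sqrt{\iota/V}$. Summing along the path, the regret at position $k$ is at most

$$\chi_k\big(\alpha(k)-\alpha(j)\big)\le8(x_b+2)\sqrt{\frac{2\iota|B|}{n_{b-1}|I|}}.$$

**Summing.** For a block with $K_B$ displayed positions, the sum of $\sqrt{|B|/|I|}$ over these positions is at most $2\sqrt{|B|K_B}$. Over all blocks of both shifts, this is at most $4\sqrt{KL}$.

Batch $b\ge2$ therefore has regret $O(x_b\,n_b\sqrt{\iota KL/n_{b-1}})=O(x_b\sqrt{\iota KLT})$. The first batch has regret $O(K\sqrt T)$. Since $\sum_bx_b=O(\log^3T)$, the theorem follows. ∎
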